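\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\title{Direct and indirect effects in continuous time when treatment carries over: the price of the cross-world assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With competing events, direct and indirect effects are estimated by combining the hazard of one event under treatment with the hazard of the other under control. This requires cross-world independence or dismissible component conditions, which no experiment with the existing treatment can verify. We determine how wrong the resulting g-formula can be when these conditions are dropped. We assume only single-world independence and that the effect of a dose lasts at most a known washout time $\ell$. For every $\ell>0$, however small, the identified set contains an explicit fixed interval, and it converges to that interval as $\ell\to0$. Thus a short washout alone does not justify the formula. If the treatment is also monotone for the competing event, in a specified direction, the error is at most the net risk times twice the competing hazard times $\ell$. In that case we find both endpoints of the identified set up to $O(\ell^2)$. This expansion holds for every bounded outcome of a system driven by marked point processes, and we construct models that attain it. An implication is that only one of the two usual decompositions of the total effect is protected by monotonicity.
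\end{abstract}

\section{Introduction}

A treatment can change the risk of an event by acting on that event, or by changing how long people survive to experience it. The cumulative incidence function does not tell these mechanisms apart (Young et al., 2020). Martinussen and Stensrud (2020) derived efficient estimators of a continuous-time functional that is meant to do so. It joins the cause specific hazard of the event of interest from one treatment arm to the hazard of the competing event from the other.

To see what this involves, take their example of a cancer drug that lowers mortality and raises the incidence of kidney failure. Two scientists disagree on whether the drug harms the kidneys or merely keeps patients alive. Suppose that they have measured every common cause of kidney failure and death, and estimate the functional. A third scientist can still object. The patients whose kidneys would fail \emph{without} the drug might be those who would die \emph{with} it. No patient reveals both facts, so the objection cannot be refuted. The others reply that the drug wears off within weeks. A patient can be untreated in one year and treated in the next, and a lasting association of this kind would then be visible. How much is this reply worth?

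The existing theory removes the objection by assumption. Natural effects (Robins and Greenland, 1992; Pearl, 2001) are identified through independence between counterfactuals under different treatments; see Andrews and Didelez (2021), and Valtanen et al.\ (2026) for competing events. Separable effects (Robins and Richardson, 2010; Didelez, 2019; Stensrud et al., 2022) use dismissible component conditions instead. These can be checked only after the treatment has been physically split. Nabi and Benkeser (2026) give another route, based on a baseline susceptibility marker.

The closest earlier work drops the assumption and derives bounds. Robins and Richardson (2010) gave sharp bounds for a binary mediator under the single-world model of Robins (1986). Tchetgen Tchetgen and Phiri (2014), Miles et al.\ (2017) and Levis and Bonvini (2026) gave bounds in the presence of post-treatment confounders. In all of these the treatment is given once, so the duration of its action plays no role. Single-world conditions in continuous time have been developed by Ryalen et al.\ (2026) for the effects of treatment strategies.

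Here we make the washout time part of the model and study the identified set as a function of it. The reply to the third scientist turns out to be insufficient on its own: the identified set does not shrink to a point as the washout time tends to zero. If the drug never causes a death, it does shrink, at a linear rate whose constant we determine.

Section~\ref{sec:data} gives the notation and assumptions. Section~\ref{sec:any} gives bounds that hold for every washout time. Sections~\ref{sec:nomon} and~\ref{sec:mon} describe the identified set without and with monotonicity. Section~\ref{sec:num} returns to the kidney example and Section~\ref{sec:end} concludes. All proofs are in the Appendix.

\section{Data structure and notation}\label{sec:data}

We observe baseline covariates $W$, a sustained binary treatment $A$, and the time $T$ and type $\epsilon$ of the first event in $[0,t]$. Type 1 is the event of interest and type 2 is the competing event, which we call death. We assume positivity, and that treatment assignment and censoring are independent of all counterfactuals given $W$. The cause specific hazards $\lambda_j(s\mid a,w)$ are then identified. Everything below is conditional on $W=w$, which we suppress. Marginal bounds follow by averaging over $W$.

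\subsection{Treatment schedules}

A \emph{schedule} is a right-continuous function $\ba:[0,t]\to\{0,1\}$ with finitely many switches. Let $N_j^{\ba}$ be the finite set of times at which an event of type $j$ would occur under $\ba$, if all earlier events had been averted. For the constant schedule $a$ we write $N_j^a$. By consistency, $(T,\epsilon)$ is the time and type of the first point of $N_1^A\cup N_2^A$. Schedules with switches are used only to state assumptions. No data on them are needed.

\subsection{Definition of direct and indirect effects}

Fix levels $a_Y\ne a_D$ and put
\[
N=N_1^{a_Y},\qquad M=N_2^{a_D},\qquad \bar M=N_2^{a_Y}.
\]
Let $T_1=\min N$ and $T_2=\min M$, with $\min\emptyset=\infty$. Our target is
\[
R=P(T_1<T_2),
\]
the risk of the event of interest by time $t$ when its mechanism receives $a_Y$ and the mechanism of death receives $a_D$. For $(a_Y,a_D)=(0,1)$, the direct effect is the risk under treatment minus $R$, and the indirect effect is $R$ minus the risk under control. The choice $(1,0)$ gives the other decomposition of the total effect.

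These are natural effects, defined as in Valtanen et al.\ (2026). They are also the separable effects if the treatment consists of two components, each acting only on its own mechanism (Robins et al., 2022).

\subsection{Identifiability conditions}

For $\ell\ge0$ let $I_s=[\max(s-\ell,0),s]$. We use the following conditions.
\begin{description}
\item[A1 (washout).] For each schedule $\ba$, level $a$ and cause $j$, almost surely $N_j^{\ba}$ and $N_j^a$ coincide on the set of times $s$ such that $\ba=a$ throughout $I_s$.
\item[A2 (single-world independence).] For each schedule, $N_1^{\ba}$ and $N_2^{\ba}$ are independent Poisson processes. Under the constant schedules their intensities are bounded by a constant $K$.
\end{description}
Condition A1 is the finite carry-over assumption familiar from switchback experiments (Bojinov et al., 2023). Condition A2 is the continuous-time form of the model of Robins (1986), in which the counterfactual increments under any one schedule are mutually independent given $W$. It excludes unmeasured common causes, but it never refers to two schedules at once. Under A2 the intensity of $N_j^a$ is $\lambda_j(\cdot\mid a)$. If $\ell\ge t$, the two conditions allow any joint law of $(N,M)$ with the given margins.

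Some results use a third condition.
\begin{description}
\item[A3 (monotonicity).] $M\subset\bar M$ almost surely.
\end{description}
In the kidney example, with $(a_Y,a_D)=(0,1)$, it says that the drug never causes a death.

Although A1 is stated for individuals, it can follow from a statement about hazards. If $N_j^{\ba}$ always contains $N_j^a$, or is always contained in it, the two coincide wherever their intensities agree. For such treatments $\ell$ is the time that the hazards need to settle after a switch.

\subsection{Functionals of counterfactual and observed data}

Write $\alpha=\lambda_1(\cdot\mid a_Y)$, $\beta=\lambda_2(\cdot\mid a_D)$ and $\bar\beta=\lambda_2(\cdot\mid a_Y)$ for the intensities of $N$, $M$ and $\bar M$. Let
\[
S(s)=\exp\Bigl\{-\int_0^s(\alpha+\beta)\Bigr\},\qquad g(s)=\int_0^s S(u)\alpha(u)\,du .
\]
Then $g=g(t)$ is the g-formula $P_1(t,a_Y,a_D,w)$ estimated by Martinussen and Stensrud (2020). We write $P^\perp$ and $\E^\perp$ for the law under which $N$ and $M$ are independent, so that $g=P^\perp(T_1<T_2)$.

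The \emph{identified set} $\Theta_\ell$ consists of the values of $R$ in all models that satisfy A1 and A2 and have the observed hazards. The set $\Theta_\ell^{\rm mon}$ is defined by imposing A3 as well. Both sets increase with $\ell$.

\section{Bounds for an arbitrary washout time}\label{sec:any}

The two first events can be nearly tied in either order:
\[
C_+=\{T_1<T_2\le T_1+\ell<\infty\},\qquad C_-=\{T_2\le T_1\le T_2+\ell<\infty\}.
\]
Our first result shows that these near ties are the only obstacle to identification.

\begin{theorem}\label{thm:any}
Assume A1 and A2. For every $\ell\ge0$ there is a function $Z$ of $(N,M)$ with values in $\{0,1\}$ such that $Z=I(T_1<T_2)$ outside $C_+\cup C_-$ and $\E Z=\E^\perp Z$. Consequently
\begin{equation}\label{eq:ties}
-P(C_-)-P^\perp(C_+)\le R-g\le P(C_+)+P^\perp(C_-),
\end{equation}
and
\begin{equation}\label{eq:explicit}
|R-g|\le \ell\,(\|\beta\|_\infty+\|\bar\beta\|_\infty)\bigl(1-e^{-\int_0^t\alpha}\bigr)+P(M\not\subset\bar M).
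\end{equation}
\end{theorem}

Thus there is a rule for deciding near ties under which the risk is exactly identified, whatever the washout time and whatever the dependence across worlds. The variable $Z$ is an inclusion--exclusion sum restricted to sets of potential events that a single schedule can realize together. Sums of this kind appear in work on the Lov\'asz local lemma (Shearer, 1985; Scott and Sokal, 2005). What makes the bound useful is that this sum, which has exponentially many signed terms, always equals 0 or 1.

\subsection{Robustness of existing estimators}

Under A3 the last term of \eqref{eq:explicit} vanishes and $\beta\le\bar\beta$. The error of the g-formula is then at most $2\ell\|\bar\beta\|_\infty$ times the net risk $1-e^{-\int_0^t\alpha}$. A valid confidence interval for $g$ becomes valid for $R$ when it is widened on each side by an upper bound for this quantity. No new estimator is needed.

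\section{The identified set without monotonicity}\label{sec:nomon}

If $\ell=0$ and exact ties have probability zero, \eqref{eq:ties} gives $R=g$. This parallels the classical fact that Poisson processes with jointly independent increments and no common points are independent (Kallenberg, 2002, Chapter 15). One might hope that $R$ is close to $g$ whenever $\ell$ is small. It need not be. Let
\[
R_L=\int_0^t(\alpha-\beta)_+(s)\,e^{-\int_0^s\alpha\vee\beta}\,ds,\qquad
R_U=\int_0^t\alpha(s)\,e^{-\int_0^s\alpha\vee\beta}\,ds .
\]

\begin{theorem}\label{thm:nomon}
\begin{enumerate}
\item[(a)] For every $\ell>0$ we have $(R_L,R_U)\subset\Theta_\ell$, and these values are attained by models without ties.
\item[(b)] As $\ell\downarrow0$, $\inf\Theta_\ell\to R_L$ and $\sup\Theta_\ell\to R_U$.
\item[(c)] Suppose that $\bar\beta\le\beta$ and that the reverse of A3, $\bar M\subset M$, is imposed. Put $c=\alpha\wedge(\beta-\bar\beta)$. For every $\ell>0$, the identified set still contains an open interval of length
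$\int_0^t c(s)\exp\{-\int_0^s(\alpha+\beta-c)\}\,ds$.
\end{enumerate}
\end{theorem}

The limiting interval has length $\int_0^t(\alpha\wedge\beta)e^{-\int\alpha\vee\beta}$, which is positive unless the two hazards have disjoint supports. Its lower endpoint is zero if $\alpha\le\beta$. Identification under instantaneous action is therefore destroyed by any amount of carry-over. The extreme models have a simple reading: one underlying crisis ends in kidney failure without the drug, and in death slightly earlier or later with it.

Part (c) separates the two decompositions of the total effect. If a drug prevents some deaths and causes none, A3 holds for $(a_Y,a_D)=(0,1)$ and its reverse holds for $(1,0)$. A short washout then nearly identifies the first decomposition, but not the second.

\section{The identified set under monotonicity}\label{sec:mon}

\subsection{General event histories}

We now determine the identified set under A3, for a much larger class of outcomes. Let each potential event carry a mark in a standard Borel space. A mark may specify which variable jumps and how, as a function of the history. The processes $N_1^{\ba}$ and $N_2^{\ba}$ then drive two groups of variables that may influence each other in any way. This covers illness--death models, recurrent events and mediators with feedback. When the first group receives $a_Y$ and the second receives $a_D$, a bounded outcome is a bounded measurable function $f(N,M)$. Its mean under independent errors is $\E^\perp f$.

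Conditions A1--A3 are read for marked points. Now $\alpha,\beta,\bar\beta$ denote intensity measures, whose time margins have densities at most $K$. Let $\Theta_\ell^{\rm mon}(f)$ be the set of values of $\E f(N,M)$ compatible with A1--A3 and the intensity measures under the two constant schedules.

Write $x\sim y$ if the times of the points $x$ and $y$ differ by at most $\ell$. Let $\theta=d\beta/d\bar\beta\in[0,1]$, the probability that a point of $\bar M$ is retained in $M$, and let $\mathcal Y=\{y:0<\theta(y)<1\}$. The interaction between two potential events is the second difference
\[
D_{x,y}f(N,M)=f(N+x,M+y)-f(N+x,M)-f(N,M+y)+f(N,M),
\]
where $N+x$ is $N$ with the point $x$ added. Define
\begin{equation}\label{eq:B}
B(f)=\iint_{x\sim y,\;y\in\mathcal Y}\E^\perp\bigl[\{1-\theta(y)\}(D_{x,y}f)_++\theta(y)(D_{x,y}f)_-\bigr]\,\alpha(dx)\,\bar\beta(dy),
\end{equation}
where $v_\pm=\max(\pm v,0)$.

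\begin{theorem}\label{thm:mon}
Let $|f|\le1$ and $\ell>0$. There is a constant $C$, depending only on $K$ and $t$, such that
\[
\Theta_\ell^{\rm mon}(f)\subset\bigl[\E^\perp f-B(-f)-C\ell^2,\ \E^\perp f+B(f)+C\ell^2\bigr].
\]
If $\delta\le\theta\le1-\delta$ on $\mathcal Y$ for some $\delta>0$, there is a constant $C'$, depending only on $K$, $t$ and $\delta$, such that
\[
\Theta_\ell^{\rm mon}(f)\supset\bigl[\E^\perp f-B(-f)+C'\ell^2,\ \E^\perp f+B(f)-C'\ell^2\bigr].
\]
In that case the identified set has width
\[
\iint_{x\sim y,\;y\in\mathcal Y}\E^\perp|D_{x,y}f|\,\alpha(dx)\,\bar\beta(dy)+O(\ell^2).
\]
\end{theorem}

The cost of dropping cross-world independence is thus the expected absolute interaction between potential events that lie within one washout time of each other. The proof uses a factorial moment expansion in the style of B\l aszczyszyn (1995).

With competing events, the trial determines the intensity measures. With general marks it may not, because a mark also describes what would happen at other histories. The theorem then applies to each compatible choice, and always $B(\pm f)\le8K^2t\ell$.

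\subsection{Competing events}

Let $p(s)=g(t)-g(s)$ and $r(s)=S(s)-p(s)$. Under $P^\perp$ these are the probabilities of being event free at $s$ and then having, or not having, the event of interest by $t$.

\begin{corollary}\label{cor}
Suppose that $\beta$ and $\bar\beta$ are Lipschitz and that $\delta\bar\beta\le\beta\le(1-\delta)\bar\beta$ for some $\delta>0$. Then
\begin{align*}
\inf\Theta_\ell^{\rm mon}&=g-\ell\int_0^t\alpha\{\beta p+(\bar\beta-\beta)r\}\,ds+O(\ell^2),\\
\sup\Theta_\ell^{\rm mon}&=g+\ell\int_0^t\alpha\{(\bar\beta-\beta)p+\beta r\}\,ds+O(\ell^2).
\end{align*}
The width of the identified set is $\ell\int_0^t\bar\beta(s)\,dg(s)+O(\ell^2)$.
\end{corollary}

For a constant $\bar\beta$, the width relative to the risk is $\ell\bar\beta$ to first order. This is approximately the probability of dying during one washout period. In particular the linear rate in \eqref{eq:explicit} cannot be improved, and monotonicity does not give point identification for any $\ell>0$.

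\section{Numerical illustration}\label{sec:num}

In the hypothetical trial of Martinussen and Stensrud (2020), the five-year risks of kidney failure and death are 0.10 and 0.50 under control, and 0.25 and 0.25 under treatment. We treat these as risks of first events with constant hazards. For $(a_Y,a_D)=(0,1)$ this gives $\alpha=0.0305$, $\beta=0.0693$ and $\bar\beta=0.1527$ per year, and $g=0.1202$. The results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Assumptions & Statement about $R$ & Source\\
\midrule
A1, A2, any $\ell>0$ & every value in $(0,\,0.129)$ is possible & Theorem \ref{thm:nomon}\\
A2, A3 & $R\in[0.100,\,0.142]$ & observed risk and net risk\\
A1--A3, $\ell=$ one month & $R\in[0.1175,\,0.1229]$ & Theorem \ref{thm:any}\\
A1--A3, $\ell=$ one month & first-order endpoints $0.1194$ and $0.1209$ & Corollary \ref{cor}\\
\bottomrule
\end{tabular}
\end{center}

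With a washout of one month and a drug that causes no deaths, the total effect of 0.15 splits into a direct effect of $0.130\pm0.003$ and an indirect effect of $0.020\pm0.003$. Without monotonicity, not even the sign of the indirect effect is identified.

\section{Concluding Remarks}\label{sec:end}

The cross-world assumption behind direct and indirect effects can be replaced by two statements about the treatment as it exists: how long it acts, and in which direction it acts on the competing event. Together they bound the error of the usual estimators, with a leading term that cannot be improved. Neither statement is enough alone.

The results have limits. We have not found the exact endpoints for a fixed $\ell>0$. We have their limits without monotonicity, and their expansions up to $O(\ell^2)$ with it. The washout must be finite, so effects that decay without vanishing are not covered. Unmeasured common causes within a single world are still excluded, and potential events must be meaningful after earlier events have been averted.

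\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, R.\,M. and Didelez, V. (2021). Insights into the cross-world independence assumption of causal mediation analysis. \emph{Epidemiology} 32, 209--219.
\item B\l aszczyszyn, B. (1995). Factorial moment expansion for stochastic systems. \emph{Stochastic Processes and their Applications} 56, 321--335.
\item Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. \emph{Management Science} 69, 3759--3777.
\item Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Analysis} 25, 593--610.
\item Engstr\"om, A. (2009). Complexes of directed trees and independence complexes. \emph{Discrete Mathematics} 309, 3299--3309.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition. Springer.
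\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Levis, A.\,W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
\item Martinussen, T. and Stensrud, M.\,J. (2020). Estimation of separable direct and indirect effects in continuous time. arXiv:2008.13126.
\item Miles, C.\,H., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E.\,J. (2017). On partial identification of the natural indirect effect. \emph{Journal of Causal Inference} 5.
\item Nabi, R. and Benkeser, D. (2026). Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075.
\item Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, 411--420.
\item Robins, J.\,M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
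\item Robins, J.\,M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.
\item Robins, J.\,M. and Richardson, T.\,S. (2010). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press.
\item Robins, J.\,M., Richardson, T.\,S. and Shpitser, I. (2022). An interventionist approach to mediation analysis. arXiv:2008.06019.
\item Ryalen, P.\,C., Stensrud, M.\,J. and R\o ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.
\item Scott, A.\,D. and Sokal, A.\,D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics} 118, 1151--1261.
\item Shearer, J.\,B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.
\item Stensrud, M.\,J., Young, J.\,G., Didelez, V., Robins, J.\,M. and Hern\'an, M.\,A. (2022). Separable effects for causal inference in the presence of competing events. \emph{Journal of the American Statistical Association} 117, 175--183.
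\item Tchetgen Tchetgen, E.\,J. and Phiri, K. (2014). Bounds for pure direct effect. \emph{Epidemiology} 25, 775--776.
\item Valtanen, M., H\"ark\"anen, T., Lehtisalo, J., Ngandu, T., Kivipelto, M. and Auranen, K. (2026). Causal treatment effect decompositions with time-to-event outcomes under competing events. arXiv:2605.19693.
\item Young, J.\,G., Stensrud, M.\,J., Tchetgen Tchetgen, E.\,J. and Hern\'an, M.\,A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. \emph{Statistics in Medicine} 39, 1199--1236.
\end{list}}

\section{Appendix}

\subsection{What a single schedule reveals}

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). If $\Pi$ is a Poisson process with finite intensity measure $\nu$ and $\varphi\ge0$ is measurable, then
\[
\E\sum_{x_1,\dots,x_k\in\Pi\ \text{distinct}}\varphi\bigl(x_1,\dots,x_k,\Pi\setminus\{x_1,\dots,x_k\}\bigr)=\int\E\varphi(x_1,\dots,x_k,\Pi)\,d\nu^{\otimes k}.
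\]
Two sets of points, or of times, are \emph{separated} if every time in one differs by more than $\ell$ from every time in the other. The empty set is separated from every set. The restriction of $N$ to a set of times $E$ is written $N|_E$. Both lemmas allow marks.

\begin{lemma}\label{lem:sep}
Assume A1 and A2. Let $\varphi$ be measurable with $|\varphi(\xi,\zeta,\eta)|\le c^{1+|\xi|+|\zeta|+|\eta|}$ for some $c$. Then the expectation of
\[
\sum_{\xi\subset N,\ \zeta\subset\bar M,\ \eta\subset M}\varphi(\xi,\zeta,\eta)\,I(\eta\text{ is separated from }\xi\cup\zeta)
\]
depends only on $\alpha,\beta,\bar\beta$. If $\varphi$ vanishes unless $\zeta=\emptyset$, it equals the expectation under $P^\perp$.
\end{lemma}

\begin{proof}
Fix $i,j,k$. Let $m$ be the mean measure of the ordered tuples made of $i$ distinct points of $N$, $j$ distinct points of $\bar M$ and $k$ distinct points of $M$.

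Let $E$ and $F$ be separated finite unions of closed intervals. Then $\bigcup_{s\in E}I_s$ and $\bigcup_{u\in F}I_u$ are disjoint finite unions of closed intervals. So some schedule $\ba$ equals $a_Y$ on the first and $a_D$ on the second. By A1,
\[
(N|_E,\ \bar M|_E,\ M|_F)=(N_1^{\ba}|_E,\ N_2^{\ba}|_E,\ N_2^{\ba}|_F)\quad\text{almost surely}.
\]
By A2 these three processes are independent and Poisson. Hence $m=\alpha^{\otimes i}\otimes\bar\beta^{\otimes j}\otimes\beta^{\otimes k}$ on the set of tuples whose first $i+j$ times are in $E$ and whose last $k$ times are in $F$. Countably many such sets cover all separated tuples, so the equality holds on all of them.

Now integrate $\varphi$, divide by $i!\,j!\,k!$ and sum. The series converges absolutely by the growth condition. When $j=0$, the same product measure arises under $P^\perp$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $(N,M,\bar M)$ be point processes with the following property. For all separated Borel sets $E,F\subset[0,t]$, the processes $N|_E$ and $M|_F\cup\bar M|_{F^c}$ are independent and Poisson, with intensities $\alpha|_E$ and $\beta|_F+\bar\beta|_{F^c}$. Then $(N,M,\bar M)$ is part of a model that satisfies A1 and A2 and has the prescribed intensities under the constant schedules.
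\end{lemma}

\begin{proof}
Let $\tilde N$ be an independent Poisson process with the intensity prescribed for $N_1^{a_D}$. For a schedule $\ba$, let $E=\{s:\ba=a_Y\text{ on }I_s\}$ and $F=\{s:\ba=a_D\text{ on }I_s\}$. These sets are separated, because $s\le u\le s+\ell$ implies $s\in I_s\cap I_u$. Put
\[
N_1^{\ba}=N|_E\cup\tilde N|_{E^c},\qquad N_2^{\ba}=M|_F\cup\bar M|_{F^c}.
\]
Condition A1 holds by construction and A2 holds by hypothesis.
\end{proof}

The hypothesis of Lemma~\ref{lem:ext} fixes the law of certain functions of $(N,M,\bar M)$. It is therefore preserved when two laws are mixed.

\subsection{Proof of Theorem \ref{thm:any}}

Call $(\xi,\eta)$ \emph{admissible} if $\emptyset\ne\xi\subset N$, $\eta\subset M$, the two sets are separated, and every point of $\eta$ precedes $\max\xi$. Define
\[
Z(N,M)=\sum_{(\xi,\eta)\ \text{admissible}}(-1)^{|\xi|+|\eta|+1}.
\]
Lemma~\ref{lem:sep} gives $\E Z=\E^\perp Z$. We evaluate $Z$ by induction on $|N|+|M|$, pairing terms of opposite sign. The pairing is of the kind used to fold independence complexes (Engstr\"om, 2009). If $N=\emptyset$ then $Z=0$. Otherwise there are three cases.

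\paragraph{(i) $T_2>T_1+\ell$.} The point $T_1$ is separated from all of $M$. Adding it to $\xi$ or removing it from $\xi$ pairs off the admissible pairs with $\xi\neq\{T_1\}$. Only $(\{T_1\},\emptyset)$ remains, so $Z=1$.

\paragraph{(ii) $T_2<T_1-\ell$.} The point $T_2$ precedes all of $N$ and is separated from it. Adding it to $\eta$ or removing it from $\eta$ pairs off all admissible pairs, so $Z=0$.

\paragraph{(iii) $|T_1-T_2|\le\ell$.} Let
\[
M_0=M\cap[0,T_1+\ell],\qquad M_1=M\setminus M_0,\qquad N_1=N\cap(T_2+\ell,t].
\]
The pairs with $\eta\cap M_0=\emptyset$ contribute $Z(N,M_1)$, which is 1 by case (i).

Suppose instead that $u\in\eta\cap M_0$. Every $s\in\xi$ satisfies $s\ge T_1\ge u-\ell$ and $|s-u|>\ell$. Hence $s>u+\ell\ge T_2+\ell$, that is, $\xi\subset N_1$. So $T_2$ precedes $\xi$ and is separated from it. Adding or removing $T_2$ therefore pairs off those admissible pairs for which $\eta\cap M_0$ contains a point other than $T_2$.

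The remaining pairs are exactly $(\xi,\eta_1\cup\{T_2\})$ with $(\xi,\eta_1)$ admissible for $(N_1,M_1)$. They contribute $-Z(N_1,M_1)$. Thus $Z(N,M)=1-Z(N_1,M_1)$, which lies in $\{0,1\}$ by induction.

\medskip
Put $Y=I(T_1<T_2)$. We have shown that $-I(C_-)\le Y-Z\le I(C_+)$. Since $R-g=\E(Y-Z)-\E^\perp(Y-Z)$, this gives \eqref{eq:ties}.

On each of $C_+$ and $C_-$, the time $T_1$ is finite and $M$ has a point in an interval of length $\ell$ determined by $T_1$. Hence $P^\perp(C_\pm)\le\ell\|\beta\|_\infty P(T_1<\infty)$. If $M\subset\bar M$, that point also belongs to $\bar M$, which is independent of $N$ by A2 for the constant schedule $a_Y$. Hence
\[
P(C_\pm)\le\ell\|\bar\beta\|_\infty P(T_1<\infty)+P(M\not\subset\bar M),
\]
and \eqref{eq:explicit} follows. \qed

\subsection{Proof of Theorem \ref{thm:nomon}}

\paragraph{(a)} Extend the hazards by zero outside $[0,t]$. For $0<h\le\ell$ let $c_h(s)=\alpha(s)\wedge\beta(s+h)$. Take independent Poisson processes $\Pi_0,\Pi_1,\Pi_2,\bar M$ with intensities
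\[
c_h,\qquad \alpha-c_h,\qquad \beta-c_h(\cdot-h),\qquad \bar\beta .
\]
Set $N=\Pi_0\cup\Pi_1$ and $M=(\Pi_0+h)\cup\Pi_2$, where $\Pi_0+h$ is $\Pi_0$ shifted by $h$. These processes have intensities $\alpha$ and $\beta$, and almost surely no common point.

If $E$ and $F$ are separated, then $N|_E$ and $M|_F$ use $\Pi_0$ on the disjoint sets $E$ and $F-h$. So Lemma~\ref{lem:ext} applies. Moreover, $T_1<T_2$ exactly when the first point of $\Pi_0\cup\Pi_1\cup\Pi_2$ belongs to $\Pi_0\cup\Pi_1$. Therefore
\[
R=\int_0^t\alpha(s)\exp\Bigl[-\int_0^s\{\alpha(u)+\beta(u)-c_h(u-h)\}\,du\Bigr]ds .
\]
Translation is continuous in $L^1$, so $c_h(\cdot-h)\to\alpha\wedge\beta$ in $L^1$ and $R\to R_U$ as $h\to0$.

Next exchange the roles of the causes. Give $\Pi_0$ the intensity $c'_h(s)=\beta(s)\wedge\alpha(s+h)$. Set $M=\Pi_0\cup\Pi_2$ and $N=(\Pi_0+h)\cup\Pi_1$, where $\Pi_2$ and $\Pi_1$ have intensities $\beta-c'_h$ and $\alpha-c'_h(\cdot-h)$. Now $T_1<T_2$ exactly when the first point of $\Pi_0\cup\Pi_1\cup\Pi_2$ belongs to $\Pi_1$, and $R\to R_L$. Mixtures of the two constructions give every value in $(R_L,R_U)$.

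\paragraph{(b)} Let $H\subset[0,t]$ be closed, and let $H_\ell$ be the set of times at distance more than $\ell$ from $H$. Define
\begin{align*}
V_1&=\sum_{s\in N}I\{N\cap H\cap[0,s)=\emptyset\}\,I\{M\cap H_\ell\cap[0,s-\ell)=\emptyset\},\\
V_0&=\sum_{u\in M}I\{N\cap H\cap[0,u-\ell)=\emptyset\}\,I\{M\cap H_\ell\cap[0,u)=\emptyset\}+I\{N\cap H=\emptyset\}\,I\{M\cap H_\ell=\emptyset\}.
\end{align*}
If $Y=1$, the term $s=T_1$ of $V_1$ equals 1. If $Y=0$, either the term $u=T_2$ of $V_0$ equals 1, or $N$ and $M$ are both empty and the last term equals 1. Hence $1-V_0\le Y\le V_1$.

Expand each indicator by $I(X=\emptyset)=\sum_{\xi\subset X}(-1)^{|\xi|}$. Only separated pairs of subsets of $N$ and $M$ occur. So Lemma~\ref{lem:sep} gives, in every model,
\[
1-\E^\perp V_0\le R\le\E^\perp V_1 .
\]
Let $\gamma$ equal $\alpha$ on $H$ and $\beta$ elsewhere. As $\ell\downarrow0$, the set $H_\ell$ increases to the complement of $H$. The Mecke formula and dominated convergence then give
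\begin{align*}
\E^\perp V_1&\to\int_0^t\alpha(s) e^{-\int_0^s\gamma}\,ds,\\
1-\E^\perp V_0&\to1-e^{-\int_0^t\gamma}-\int_0^t\beta(s) e^{-\int_0^s\gamma}\,ds=\int_0^t(\gamma-\beta)(s)\,e^{-\int_0^s\gamma}\,ds .
\end{align*}
Choose closed sets $H$ that approximate $\{\alpha\ge\beta\}$ in Lebesgue measure. Then $\gamma\to\alpha\vee\beta$ in $L^1$, and the two limits tend to $R_U$ and $R_L$. Part (a) gives the reverse inequalities when $R_L<R_U$. When $R_L=R_U$ they follow because $\Theta_\ell$ contains $g$.

\paragraph{(c)} Apply the two constructions of (a) with $\beta-\bar\beta$ in place of $\beta$, and call the resulting pair $(N,M^\circ)$. Take $\bar M$ independent of this pair and set $M=M^\circ\cup\bar M$. Then $\bar M\subset M$, and Lemma~\ref{lem:ext} applies because $M|_F\cup\bar M|_{F^c}=M^\circ|_F\cup\bar M$. As $h\to0$ the two risks tend to
\[
\int_0^t\alpha(s)\,e^{-\int_0^s(\alpha+\beta-c)}\,ds\qquad\text{and}\qquad\int_0^t(\alpha-c)(s)\,e^{-\int_0^s(\alpha+\beta-c)}\,ds .
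\]
Mixing gives all values strictly between them. \qed

\subsection{Proof of Theorem \ref{thm:mon}}

Let $M'=\bar M\setminus M$. We extend $P^\perp$ so that $N$, $M$ and $M'$ are independent Poisson processes with intensities $\alpha$, $\theta\bar\beta$ and $(1-\theta)\bar\beta$. By Lemma~\ref{lem:ext} this is a model satisfying A1--A3. We write $N-x$ for $N\setminus\{x\}$. It suffices to treat the upper endpoint, since the lower endpoint follows on replacing $f$ by $-f$.

\subsubsection*{The outer bound}

Consider any model satisfying A1--A3. Here $O(\cdot)$ hides constants that depend only on $K$ and $t$.

\paragraph{(i) Two near ties are rare.} Let $n=|N|+|\bar M|$. Let $J$ be the number of unordered pairs among these $n$ points whose times differ by at most $\ell$. By A2, $N$ and $\bar M$ together form a Poisson process with time intensity at most $2K$.

The product $J(J-1)$ counts ordered couples of distinct close pairs. Such a couple involves four points or three, and in either case their times range over a set of Lebesgue measure $O(\ell^2)$. Since $\E3^n\le e^{4Kt}$, the Mecke formula gives
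\begin{equation}\label{eq:J}
\E\{3^nJ(J-1)\}=O(\ell^2).
\end{equation}

\paragraph{(ii) Expansion of $f$.} Define the M\"obius transform
\[
\hat f(\xi,\eta)=\sum_{\xi'\subset\xi,\ \eta'\subset\eta}(-1)^{|\xi\setminus\xi'|+|\eta\setminus\eta'|}f(\xi',\eta').
\]
Then $|\hat f(\xi,\eta)|\le2^{|\xi|+|\eta|}$. With sums taken over $\xi\subset N$ and $\eta\subset M$,
\[
f(N,M)=\sum\hat f(\xi,\eta),\qquad D_{x,y}f(N-x,M-y)=\sum_{\xi\ni x,\ \eta\ni y}\hat f(\xi,\eta),\qquad\sum|\hat f(\xi,\eta)|\le3^n .
\]
The last inequality uses $M\subset\bar M$.

Let $\kappa=\kappa(\xi,\eta)$ be the number of pairs $x\sim y$ in $\xi\times\eta$, so that $\kappa\le J$. Multiply $\hat f(\xi,\eta)$ by the identity $1=I(\kappa=0)+\kappa-(\kappa-1)_+$ and sum. The first part has a mean $m_0$ that is the same in all models, by Lemma~\ref{lem:sep}. The third part is at most $3^nJ(J-1)$ in absolute value. Thus, by \eqref{eq:J},
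\begin{equation}\label{eq:exp}
\E f=m_0+\E\sum_{x\in N,\ y\in M,\ x\sim y}D_{x,y}f(N-x,M-y)+O(\ell^2).
\end{equation}
Under $P^\perp$ the Mecke formula turns this into
\begin{equation}\label{eq:ref}
\E^\perp f=m_0+\iint_{x\sim y}\theta(y)\,\E^\perp D_{x,y}f\ \alpha(dx)\bar\beta(dy)+O(\ell^2).
\end{equation}

\paragraph{(iii) Replacing $M$ by $\bar M$.} Put $q_{x,y}=(D_{x,y}f)_+$ for $y\in\mathcal Y$, and $q_{x,y}=\theta(y)D_{x,y}f$ otherwise. Almost surely $M$ has no point where $\theta=0$. It coincides with $\bar M$ where $\theta=1$, because it is a subset with the same mean number of points. So the sum in \eqref{eq:exp} is at most
\[
Q=\sum_{x\in N,\ y\in\bar M,\ x\sim y}q_{x,y}(N-x,M-y)
=\sum_{x\in N,\ y\in\bar M,\ x\sim y}\ \ \sum_{\xi\subset N-x,\ \eta\subset M-y}\hat q_{x,y}(\xi,\eta).
\]
Consider the terms in which $\eta$ is separated from $\xi\cup\{x,y\}$. Their sum has the same mean in all models, by Lemma~\ref{lem:sep} with $\zeta=\{y\}$. Any other term contains a second close pair, so it occurs only if $J\ge2$. As $|q_{x,y}|\le4$, these other terms total at most $4\cdot3^nJ(J-1)$ in absolute value. Hence
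\begin{equation}\label{eq:Q}
\E Q=\E^\perp Q+O(\ell^2)=\iint_{x\sim y}\E^\perp q_{x,y}\ \alpha(dx)\bar\beta(dy)+O(\ell^2).
\end{equation}
The difference $q_{x,y}-\theta D_{x,y}f$ vanishes for $y\notin\mathcal Y$. On $\mathcal Y$ it equals $(1-\theta)(D_{x,y}f)_++\theta(D_{x,y}f)_-$. So \eqref{eq:exp}--\eqref{eq:Q} give $\E f\le\E^\perp f+B(f)+O(\ell^2)$.

\subsubsection*{Attaining the bound}

Write $\omega=(N,M,M')$. For $x\sim y$ and $y\in\mathcal Y$, let $\chi_{x,y}(\omega)$ be the indicator that both of the following hold:
\begin{itemize}
\item $(x,y)$ is the only close pair in $(N+x)\times(\bar M+y)$;
\item $|\bar M|+1\le\delta/(2K\ell)$.
\end{itemize}
Put
\[
w_{x,y}(\omega)=\chi_{x,y}(\omega)\bigl[\{1-\theta(y)\}I(D_{x,y}f>0)-\theta(y)I(D_{x,y}f<0)\bigr],
\]
and set $w_{x,y}=0$ for all other $x,y$. Define a finite signed measure $\mu$ by
\begin{align*}
\int\varphi\,d\mu=\iint\E^\perp\bigl[w_{x,y}(\omega)\{&\varphi(N+x,M+y,M')-\varphi(N+x,M,M'+y)\\
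&-\varphi(N,M+y,M')+\varphi(N,M,M'+y)\}\bigr]\,\alpha(dx)\bar\beta(dy)
\end{align*}
for bounded measurable $\varphi$. We show that $P^\perp+\mu$ is the required model.

\paragraph{(i) No schedule detects $\mu$.} Let $E$ and $F$ be separated, and let $\varphi$ depend only on $N|_E$ and $M|_F\cup\bar M|_{F^c}$. If $x\sim y$, then either the time of $x$ is outside $E$ or the time of $y$ is outside $F$. In the first case $\varphi$ does not depend on whether $x$ is present. In the second it does not depend on whether $y$ is placed in $M$ or in $M'$. The braces vanish in both cases, so $\int\varphi\,d\mu=0$. In particular $\mu$ has total mass zero.

\paragraph{(ii) $P^\perp+\mu$ is nonnegative.} By the Mecke formula, $d\mu/dP^\perp=\rho_1+\rho_2$, where
\begin{align*}
\rho_1&=\sum_{x\in N,\,y\in M}\frac{w_{x,y}(\omega-x-y)}{\theta(y)}-\sum_{x\in N,\,y\in M'}\frac{w_{x,y}(\omega-x-y)}{1-\theta(y)},\\
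\rho_2&=-\sum_{y\in M}\int\frac{w_{x,y}(\omega-y)}{\theta(y)}\,\alpha(dx)+\sum_{y\in M'}\int\frac{w_{x,y}(\omega-y)}{1-\theta(y)}\,\alpha(dx).
\end{align*}
A term of $\rho_1$ is nonzero only if $(x,y)$ is the unique close pair in $N\times\bar M$. So at most one term is nonzero. Since $-\theta\le w\le1-\theta$, we get $\rho_1\ge-1$.

A term of $\rho_2$ is nonzero only if $N\times\bar M$ has no close pair and $|\bar M|\le\delta/(2K\ell)$. Each term is at most $2K\ell/\delta$ in absolute value, so $\rho_2\ge-1$.

As $\rho_1$ and $\rho_2$ are never both nonzero, $P^\perp+\mu$ is a probability measure. By (i) and Lemma~\ref{lem:ext} it defines a model satisfying A1 and A2, and A3 holds by construction.

\paragraph{(iii) The mean of $f$.} For $\varphi=f(N,M)$ the braces equal $D_{x,y}f$. So $\int f\,d\mu$ is the integral \eqref{eq:B} with the additional factor $\chi_{x,y}$ inside the expectation. A union bound and Markov's inequality give
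\[
P^\perp(\chi_{x,y}=0)\le2K^2t\ell+4K\ell+\frac{2K\ell(Kt+1)}{\delta}.
\]
The set $\{x\sim y\}$ has $\alpha\otimes\bar\beta$-measure at most $2K^2t\ell$, and $|D_{x,y}f|\le4$. Hence $\int f\,d\mu\ge B(f)-C'\ell^2$.

Mixing this model with the corresponding model for $-f$ gives every intermediate value. The formula for the width is $B(f)+B(-f)$. \qed

\subsection{Proof of Corollary \ref{cor}}

Take $f=I(T_1<T_2)$ and $\theta=\beta/\bar\beta$. If $s<u$, then $f(N+s,M+u)=f(N+s,M)$. Almost surely, therefore,
\[
D_{s,u}f=f(N,M)-f(N,M+u)=I(u<T_1<T_2),\qquad\E^\perp D_{s,u}f=p(u).
\]
If $u<s$, then $f(N+s,M+u)=f(N,M+u)$, and
\[
D_{s,u}f=f(N,M)-f(N+s,M)=-I(s<T_2\le T_1),\qquad\E^\perp D_{s,u}f=-r(s).
\]
Substituting in \eqref{eq:B} gives
\begin{align*}
B(f)&=\iint_{s<u\le s+\ell}\alpha(s)(\bar\beta-\beta)(u)\,p(u)\,du\,ds+\iint_{s-\ell\le u<s}\alpha(s)\beta(u)\,r(s)\,du\,ds,\\
B(-f)&=\iint_{s<u\le s+\ell}\alpha(s)\beta(u)\,p(u)\,du\,ds+\iint_{s-\ell\le u<s}\alpha(s)(\bar\beta-\beta)(u)\,r(s)\,du\,ds,
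\end{align*}
with $s,u\in[0,t]$. The functions $\beta$, $\bar\beta$ and $p$ are Lipschitz. So each inner integral equals $\ell$ times its integrand at $u=s$, up to $O(\ell^2)$. The times $s$ within $\ell$ of $0$ or $t$ contribute a further $O(\ell^2)$. Theorem~\ref{thm:mon} now gives the two endpoints. The width follows from $p+r=S$ and $dg=\alpha S\,ds$. \qed

\end{document}
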